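\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Zs}{\mathsf{Z}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{\bar\lambda}

\begin{document}

\title[Convexity in the control of mean-field jump processes]{Where convexity is needed in the optimal control of jump processes of mean-field type}
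\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93E20, 49J45, 49N80, 60G55}
\keywords{Mean-field, nonlinear Markov chain, optimal control, Roxin's condition, purification, Hawkes process, zero-sum game}

\begin{abstract}
We consider controlled jump processes of mean-field type on the non-negative integers, started from a fixed state. The controls are adapted to the process, the intensities have linear growth, the costs are bounded, and the data are Lipschitz in the marginal law for the total variation distance. We ask on which paths Roxin's convexity condition must be imposed to guarantee an optimal control. Suppose the data depend on the past jump times $t_q$ only through $\sum_q\phi(t-t_q)$, with $\phi$ real-analytic, and let $d\le\infty$ be the dimension of the span of $\phi',\phi'',\dots$. We prove that convexity on the paths with at most $d$ jumps is enough. For every integer $0\le k\le d$ we construct a problem, with infinitely many states, in which convexity fails only on paths with exactly $k$ jumps and no optimal control exists. In particular, for Markovian data convexity is needed at the starting state only. We also give an exact criterion for every recursively updated memory, and show that in zero-sum games a loss of convexity after any given number of jumps can destroy all saddle-points, even for Markovian data.
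\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A jump process of mean-field type describes one member of a large population whose transition rates respond to the distribution of states in that population. The rates may also respond to the member's own past. Birth and death models of chemical reactions \cite{DZ} have no such memory. In semi-Markov models the rates depend on the time of the last jump, and in models of Hawkes type \cite{BM,DL} they depend on a sum $\sum_q\phi(t-t_q)$ over all earlier jump times.

Choutri, Djehiche and Tembine \cite{CDT} studied optimal control and zero-sum games for such processes, allowing unbounded and path-dependent intensities. They obtain nearly-optimal controls in general. For an exactly optimal control they assume either that a Hamiltonian has an essential minimizer, or that the set of Girsanov densities is weakly compact. Following Bene\v{s} \cite{Ben}, they derive this compactness from Roxin's convexity condition \cite{Rox} when the intensities do not involve the marginal law, and they leave the mean-field case open. In related McKean--Vlasov problems, the usual way to obtain an optimal control is to solve a relaxed problem and to assume convexity at every state. See Lacker \cite{Lac} for diffusions and Lu and Wang \cite{LW} for a recent result with jumps.

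Some convexity is unavoidable, because of the classical chattering phenomenon. Let a chain jump from $0$ to the absorbing states $1$ and $2$ at rates $2+a$ and $2-a$, where $a=\pm1$ is the action. Let the running cost be $(\mu_t(1)-\mu_t(2))^2$, where $\mu_t$ is the marginal law. Before the first jump a control $u$ is a deterministic function of time, and $\mu_t(1)-\mu_t(2)=2\int_0^tu(s)e^{-4s}ds$. The infimum of the cost is zero and is not attained. Once the chain has jumped, however, the controller can use the jump times to give different actions to different members of the population. Whether this replaces convexity depends on how much of these times the data remember.

In this paper we determine how far the convexity assumption can be reduced. We assume a fixed starting state, intensities of linear growth, bounded costs, and Lipschitz dependence on the law in total variation. Our main result, Theorem \ref{hawkes}, concerns data which depend on the jump times through $\sum_q\phi(t-t_q)$, for a real-analytic kernel $\phi$. Let $d$ be the dimension of the span of $\phi',\phi'',\dots$. Then Roxin's condition is needed exactly on the paths with at most $d$ jumps: imposing it there guarantees an optimal control, and omitting it for a single number of jumps $k\le d$ does not. Thus it is needed until the first jump for Markovian data, until the second jump for an exponential kernel, and after every jump for a power-law kernel. For any memory that is updated at the jump times, Theorem \ref{criterion} gives a necessary and sufficient condition. It shows that $d+1$ jumps are enough for any analytic memory of dimension $d$, whereas there is a $C^\infty$ memory of dimension one for which no number of jumps is enough. The examples behind the two theorems have two actions and a quadratic terminal cost, and they use infinitely many states. On finite state spaces our necessity results are only partial (Remark \ref{finite}).

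The removal of randomization by means of an atomless variable goes back to Dvoretzky, Wald and Wolfowitz \cite{DWW}. Feinberg and Piunovskiy \cite{FP} carried it out for atomless Markov decision processes in discrete time with finitely many criteria. The conditional absence of atoms on which our criterion rests appears, for static problems, in Dynkin and Evstigneev \cite{DE} and in He, Sun and Sun \cite{HSS}. In continuous time, relaxed strategies of a jump process are in general not realizable, as shown by Piunovskiy \cite{Piu}. In our setting a whole flow of marginals has to be preserved, and the chosen actions change the distribution of the variable used to choose them. We handle this by a quantile construction driven by a scalar integral equation. We apply it to one holding period at a time, as is customary for piecewise deterministic processes \cite{Dav}.

Section 2 fixes the notation. In Section 3 we introduce the controlled processes and show, by a standard relaxation argument, that Bene\v{s}' compactness theorem does extend to mean-field intensities. Section 4 contains the main results. In Section 5 we show that the reduction of convexity fails for zero-sum games. The relaxation argument is given in the appendix.

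\section{Preliminaries}

Let $I=\{0,1,2,\dots\}$, and fix a horizon $T>0$ and a starting state $i_0\in I$. We write $\|\cdot\|$ for the norm of $\ell^1(I)$ and for the total variation norm of a signed measure. The set $\Pp(I)$ of probability measures on $I$ carries this norm, and $\langle\beta,\mu\rangle:=\sum_j\beta(j)\mu(j)$.

\subsection{Histories}
An \emph{itinerary} of length $n\ge0$ is a sequence $\ii=(i_0,\dots,i_n)$ in $I$ whose consecutive terms differ. We set
$$
|\ii|:=i_0+\sum_{q=1}^n|i_q-i_{q-1}|.
$$
This number bounds both $n$ and $\max_q i_q$. A \emph{history of level $n$} is a pair $\eta=(\ii,\bt)$, where $\ii$ has length $n$ and
$$
\bt\in\Delta_n:=\{(t_1,\dots,t_n):\,0<t_1<\dots<t_n<T\}.
$$
We put $t_0:=0$. The symbols $n,\ii,i_q,t_q$ refer to the history $\eta$ at hand, and $\eta^q$ is the history formed by its first $q$ jumps.

Let $\Hh_n$ be the set of histories of level $n$, and let $\Hh:=\bigcup_n\Hh_n$. We equip $\Hh$ with the measure $m$ which is counting measure in $\ii$ and Lebesgue measure in $\bt$. The single point of $\Hh_0$ has mass one. Finally,
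$$
\D:=\{(t,\eta):\,\eta\in\Hh,\ t_n<t\le T\}.
$$
For a path $x$ with $x(0)=i_0$ and finitely many jumps, $X_t$ is the history of its jumps strictly before $t$, and $|X_t|$ is the corresponding number $|\ii|$. The predictable processes of the natural filtration are the Borel functions of $(t,X_t)$.

\subsection{Jump processes with given intensities}
Let $\lb=(\lb_j)_{j\in I}$ be non-negative Borel functions on $\D$ such that
\begin{equation}\label{growth}
\lb_{i_n}(t,\eta)=0,\qquad\sum_j|j-i_n|\,\lb_j(t,\eta)\le C(1+|\ii|).
\end{equation}
In particular, $\|\lb(t,\eta)\|\le C(1+|\ii|)$. Up to a possible explosion, there is a unique law under which $x$ jumps to $j$ with intensity $\lb_j(t,X_t)$ (see \cite{Jac}). It is described as follows. Put $g:=1$ on $\Hh_0$ and, recursively,
\begin{equation}\label{density}
\begin{gathered}
w(t,\eta):=\one_{\{t_n<t\}}\exp\Big(-\int_{t_n}^t\|\lb(s,\eta)\|\,ds\Big),\qquad p(t,\eta):=g(\eta)w(t,\eta),\\
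g(\eta):=p(t_n,\eta^{n-1})\,\lb_{i_n}(t_n,\eta^{n-1}),\qquad n\ge1 .
\end{gathered}
\end{equation}
The law of the first $n$ jumps, on the event that they occur before $T$, is $\rho_n:=g\,m|_{\Hh_n}$. For $t>0$, the law of $X_t$ is $p(t,\cdot)\,m$.

\begin{lemma}\label{basic}
There is no explosion, and $E[1+|X_T|]\le C_0:=(1+i_0)e^{CT}$. The laws $\mu_t$ of $x(t)$ satisfy $\|\mu_t-\mu_s\|\le2CC_0|t-s|$. If $\lb'$ also satisfies \eqref{growth} and $\|\lb(s,\eta)-\lb'(s,\eta)\|\le b(s)$ on $\D$, then $\|\mu_t-\mu'_t\|\le2\int_0^tb(s)ds$.
\end{lemma}

\begin{proof}
By \eqref{growth}, the compensator of the increasing process $|X_t|$ grows at rate at most $C(1+|X_t|)$. Stop when $|X_t|$ exceeds $K$, apply Gronwall's inequality, and let $K\to\infty$. This gives the moment bound, which excludes explosion. The expected number of jumps in $(s,t]$ is then at most $CC_0(t-s)$, which gives the second claim.

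For the last claim, couple the two processes so that, while their histories agree, they jump together to $j$ at rate $\lb_j\wedge\lb'_j$. They separate at rate $\|\lb-\lb'\|\le b$.
\end{proof}

\subsection{Measure-theoretic tools}
Let $U$ be a compact metric space, and let $S,S'$ be standard Borel spaces. Besides disintegration, we use the following facts.
\begin{itemize}
\item[(T1)] A Borel subset of $S\times U$ with compact sections has a Borel projection on $S$ and a Borel selection defined on that projection \cite[Theorem 18.18]{Kec}.
\item[(T2)] An injective Borel map $S\to S'$ sends Borel sets to Borel sets. If a Borel map $S\to S'$ is countable-to-one, then $S$ is a countable union of Borel sets on which it is injective \cite[Theorems 15.1 and 18.10]{Kec}.
\item[(T3)] For a probability kernel $\gamma$ from $S$ to $U$, there is a Borel map $Q:S\times[0,1]\to U$ such that $Q(s,\cdot)$ sends Lebesgue measure to $\gamma_s$ for each $s$ \cite[Lemma 3.22]{Kal}.
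\item[(T4)] Let $\sigma$ be a finite measure on $S$. A sequence of non-negative kernels $\gamma^N$ from $S$ to $U$ with uniformly bounded masses has a subsequence along which $\iint\psi\,d\gamma^N_s\,d\sigma\to\iint\psi\,d\gamma_s\,d\sigma$, for some kernel $\gamma$ with the same bound and every bounded Borel $\psi(s,a)$ that is continuous in $a$. This is weak-star compactness in the dual of $L^1(\sigma;C(U))$; see \cite[Chapter IV]{War}.
\end{itemize}

\section{Controlled jump processes of mean-field type}

A \emph{memory} is a Borel map $Z$ from $\D$ into a Polish space $\Zs$. It is the information about the jump times that the data may use. A \emph{problem with memory $Z$} consists of a compact metric space $U$ of actions and of Borel functions
$$
\lambda(t,\ii,z,\mu,a)\in\ell^1(I),\qquad f(t,\ii,z,\mu,a)\in\R,\qquad h(j,\mu)\in\R,
$$
where $t\in[0,T]$, $\ii$ is an itinerary, $z\in\Zs$, $\mu\in\Pp(I)$, $a\in U$ and $j\in I$. The following assumptions are part of the definition.
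\begin{itemize}
\item[(A1)] $\lambda$ and $f$ are continuous in $a$. The functions $f$ and $h$ are bounded.
\item[(A2)] $\lambda_j\ge0$, $\lambda_{i_n}=0$ and $\sum_j|j-i_n|\lambda_j(t,\ii,z,\mu,a)\le C(1+|\ii|)$.
\item[(A3)] $\lambda$, $f$ and $h$ are Lipschitz in $\mu$, uniformly in the other variables.
\end{itemize}
We abbreviate $\lambda(t,\ii,Z(t,\eta),\mu,a)$ to $\lambda(t,\eta,\mu,a)$, and likewise for $f$.

\begin{remark}
The memory $Z(t,\eta)=\eta$ allows arbitrary path dependence. With this choice, (A1)--(A3) follow from conditions (B1), (B3), (B4) and (B7)--(B9) of \cite{CDT}, of which only the case $p=1$ is used. We assume no lower bound on the intensities. Whatever the memory, the data may depend on the whole sequence of visited states.
\end{remark}

An \emph{admissible control} is a Borel map $u:\D\to U$, the action at time $t$ being $u(t,X_t)$. Up to null sets, these are the progressively measurable controls of \cite{CDT}. We denote their set by $\U$. A \emph{relaxed control} is a probability kernel $\pi(t,\eta;da)$ from $\D$ to $U$, and we identify $u$ with $\delta_u$. For a continuous flow $\mu=(\mu_t)_{t\le T}$ in $\Pp(I)$, put
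$$
\lb^{\pi,\mu}(t,\eta):=\int_U\lambda(t,\eta,\mu_t,a)\,\pi(t,\eta;da).
$$
Let $\Phi(\mu)$ be the flow of marginals of the process with these intensities. By Lemma \ref{basic} and (A3),
$$
\|\Phi(\mu)_t-\Phi(\nu)_t\|\le C'\int_0^t\|\mu_s-\nu_s\|\,ds .
$$
Hence a power of $\Phi$ is a contraction, and $\Phi$ has a unique fixed point $\mu^\pi$. We write $P^\pi$, $E^\pi$ and $p^\pi$ for the corresponding law, expectation and density. The cost is
$$
J(\pi):=E^\pi\Big[\int_0^T\!\!\int_Uf(t,X_t,\mu^\pi_t,a)\,\pi(t,X_t;da)\,dt+h(x(T),\mu^\pi_T)\Big].
$$
An \emph{optimal control} is a minimizer of $J$ over $\U$.

\begin{definition}[Roxin's condition]
Roxin's condition holds at $(t,\eta)\in\D$ if, for every $\mu\in\Pp(I)$, the set
$$
\{(\lambda(t,\eta,\mu,a),c):\ a\in U,\ c\ge f(t,\eta,\mu,a)\}\subset\ell^1(I)\times\R
$$
is convex.
\end{definition}

If $f$ does not depend on $a$, this is the convexity of $\lambda(t,\eta,\mu,U)$. The set above is closed, because $U$ is compact. When it is convex it therefore contains barycenters: for each probability measure $\gamma$ on $U$ there is $a^*\in U$ with
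\begin{equation}\label{bary}
\lambda(a^*)=\int\lambda(a)\,\gamma(da),\qquad f(a^*)\le\int f(a)\,\gamma(da).
\end{equation}
The set of such $a^*$ is compact. By (T1), $a^*$ can be chosen as a Borel function of the parameters.

\begin{proposition}\label{compact}
Every sequence of relaxed controls has a subsequence $(\pi^N)$ for which there is a relaxed control $\pi$ such that $J(\pi^N)\to J(\pi)$ and $p^{\pi^N}(T,\cdot)\to p^\pi(T,\cdot)$ weakly in $L^1(m)$. In particular, $J$ attains its minimum over the relaxed controls.
\end{proposition}

The proof is in the appendix.

\begin{theorem}\label{everywhere}
Consider a problem with an arbitrary memory. If Roxin's condition holds on all of $\D$, an optimal control exists. If all the sets $\lambda(t,\eta,\mu,U)$ are convex, then $\{p^u(T,\cdot):u\in\U\}$ is weakly sequentially compact in $L^1(m)$.
\end{theorem}

\begin{proof}
Given a relaxed control $\pi$, choose $u(t,\eta)$ by \eqref{bary}, with $\gamma=\pi(t,\eta)$ and $\mu=\mu^\pi_t$. Then $\lb^{u,\mu^\pi}=\lb^{\pi,\mu^\pi}$. By uniqueness of the fixed point, $P^u=P^\pi$, and so $J(u)\le J(\pi)$. Both claims now follow from Proposition \ref{compact}, the second one by taking $f=0$.
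\end{proof}

If a reference chain with $m$-density $p_0$ dominates all the laws $P^u$, the Girsanov densities are $p^u(T,\cdot)/p_0$. Theorem \ref{everywhere} therefore gives, for mean-field intensities, the compactness assumed in \cite[Example 4.8]{CDT}.

\section{Optimal control under partial convexity}

In this section we look for the histories on which Roxin's condition can be dropped.

\begin{definition}
A set $\mathcal S\subset\Hh$ is \emph{sufficient} for the memory $Z$ if an optimal control exists for every problem with memory $Z$ which satisfies Roxin's condition at all $(t,\eta)\in\D$ with $\eta\in\mathcal S$. A set $\K$ of levels is sufficient if $\bigcup_{k\in\K}\Hh_k$ is.
\end{definition}

\begin{definition}
A \emph{record} is a Borel map $\zeta:\Hh\to\Zs$ such that $Y(\eta):=(\ii,\zeta(\eta))$ satisfies
\begin{equation}\label{recursive}
Y(\eta)=\Psi\big(Y(\eta^{n-1}),t_n,i_n\big),\qquad n\ge1,
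\end{equation}
for some Borel map $\Psi$. We regard it as the memory $Z(t,\eta)=\zeta(\eta)$. A Borel set $G$ of pairs $(\ii,z)$ is \emph{forgetful} if every Borel subset of $Y^{-1}(G)$ on which $Y$ is injective is $m$-null.
\end{definition}

Examples of records are a constant, the last jump time $t_n$, a sum $\sum_q\psi(t_q)$, and $\eta$ itself.

\subsection{Existence of an optimal control}
We first treat a single holding period. In the next lemma, a member of a population enters at time $s$, carries a label $\xi$, and leaves at rate $c(t,a)$ while it uses the action $a$. The lemma assigns actions to labels so that the actions of the members present have a prescribed distribution at every time.

\begin{lemma}\label{holding}
Let $\nu$ be a probability measure on $[0,T]\times[0,1]$ whose second marginal has no atoms. Let $c:[0,T]\times U\to[0,\infty)$ be bounded and Borel. Let $(\gamma_t)_{t\le T}$ be a Borel family of measures on $U$ whose masses $M(t)\le1$ satisfy
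\begin{equation}\label{balance}
M(t)=\nu([0,t)\times[0,1])-\int_0^t\!\!\int_Uc(\tau,a)\,\gamma_\tau(da)\,d\tau,\qquad0\le t\le T.
\end{equation}
Then there is a Borel map $u:[0,T]\times[0,1]\to U$ such that, for every $t$, the map $(s,\xi)\mapsto u(t,\xi)$ sends the measure
\begin{equation}\label{present}
\one_{\{s<t\}}\exp\Big(-\int_s^tc(\tau,u(\tau,\xi))\,d\tau\Big)\,\nu(ds,d\xi)
\end{equation}
to $\gamma_t$. If $\nu$, $c$ and $\gamma$ are Borel in an additional parameter, then $u$ can be chosen jointly Borel in that parameter.
\end{lemma}

\begin{proof}
By (T3) there is a Borel map $Q:[0,T]\times\R\to U$ such that $Q(t,\cdot)$ sends Lebesgue measure on $[0,M(t)]$ to $\gamma_t$. Put
$$
\Lambda(t,v):=\int_0^vc(t,Q(t,v'))\,dv',\qquad e_t(d\xi):=\nu([0,t)\times d\xi).
$$
The function $\Lambda(t,\cdot)$ is non-decreasing, and Lipschitz uniformly in $t$. For each $\xi\in[0,1]$, Picard iteration gives a unique bounded solution of
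\begin{equation}\label{rank}
S(t,\xi)=e_t([0,\xi])-\int_0^t\Lambda(\tau,S(\tau,\xi))\,d\tau .
\end{equation}
It is jointly Borel in $(t,\xi)$ and in the parameter, if there is one. By uniqueness, $S(t,0)=0$. By uniqueness and \eqref{balance}, $S(t,1)=M(t)$.

Let $\xi<\xi'$ and $D(t):=S(t,\xi')-S(t,\xi)$. Then
$$
D(t)=e_t((\xi,\xi'])-\int_0^t\theta(\tau)D(\tau)\,d\tau,
$$
where $\theta(\tau)\in[0,\sup c]$ is a difference quotient of $\Lambda(\tau,\cdot)$, taken to be $0$ when $D(\tau)=0$. Solving this linear equation gives
$$
D(t)=\int_{[0,t)}e^{-\int_s^t\theta(\tau)d\tau}\,\nu(ds\times(\xi,\xi']).
$$
Hence $0\le D(t)\le\nu([0,T]\times(\xi,\xi'])$. As the labels have no atoms, $S(t,\cdot)$ is the continuous distribution function of a measure $\sigma_t$ on $[0,1]$. Consequently, $S(t,\cdot)$ sends the restriction of $\sigma_t$ to $[0,\xi]$ to Lebesgue measure on $[0,S(t,\xi)]$.

Define $u(t,\xi):=Q(t,S(t,\xi))$. Then $u(t,\cdot)$ sends $\sigma_t$ to $\gamma_t$, and
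$$
\Lambda(t,S(t,\xi))=\int_{[0,\xi]}c(t,u(t,\xi'))\,\sigma_t(d\xi').
$$
Thus \eqref{rank} says that, as measures on $[0,1]$,
$$
\sigma_t=e_t-\int_0^tc(\tau,u(\tau,\cdot))\,\sigma_\tau\,d\tau .
$$
The second marginal of \eqref{present} satisfies the same linear equation. By Gronwall's inequality in total variation it equals $\sigma_t$, and the lemma follows.
\end{proof}

\begin{proposition}[Purification]\label{purify}
Let $\zeta$ be a record and $G$ a forgetful set. Consider a problem with memory $\zeta$ which satisfies Roxin's condition at all $(t,\eta)\in\D$ with $Y(\eta)\notin G$. For every relaxed control $\pi$ there is $u\in\U$ such that $\mu^u=\mu^\pi$ and $J(u)\le J(\pi)$. In particular, an optimal control exists.
\end{proposition}

\begin{proof}
We freeze the flow $\mu:=\mu^\pi$. The data become functions $\lambda(t,y,a)$ and $f(t,y,a)$ of $y=(\ii,z)$. Put $c(t,y,a):=\|\lambda(t,y,a)\|$. By (A2), this is bounded for each $y$.

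Let $\rho_n,w$ be the objects of Section 2 for the intensities $\lb^{\pi,\mu}$, and let $\rho'_n,w'$ be those for $\lb^{u,\mu}$. The measure $\rho_n'$ depends only on the values of $u$ at levels below $n$. We define $u$ level by level and maintain the following property, which is trivial for $n=0$:
\begin{equation}\label{induction}
\rho_n\text{ and }\rho_n'\text{ have the same image under }\eta\mapsto(t_n,Y(\eta)).
\end{equation}

Assume \eqref{induction}. Let $\kappa$ be the common image of $\rho_n$ and $\rho'_n$ under $Y$, and disintegrate
$$
\rho_n=\int\rho_y\,\kappa(dy),\qquad\rho'_n=\int\rho'_y\,\kappa(dy).
$$
For $\kappa$-almost every $y$, the probability measures $\rho_y$ and $\rho'_y$ are carried by $\{Y=y\}$ and give the same law to $t_n$.

Moreover, $\rho'_y$ has no atoms for $\kappa$-almost every $y\in G$. Indeed, $Y$ is countable-to-one on the Borel set
$$
\{\eta\in\Hh_n:\ Y(\eta)\in G,\ \rho'_{Y(\eta)}(\{\eta\})>0\}.
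$$
By (T2) and forgetfulness this set is $m$-null, and hence $\rho'_n$-null. We discard a Borel $\kappa$-null set containing all exceptional values of $y$, and let $u$ be a fixed action there.

Put
$$
\gamma_{t,y}(da):=\int w(t,\eta)\,\pi(t,\eta;da)\,\rho_y(d\eta),\qquad M(t,y):=\gamma_{t,y}(U).
$$
Once $u$ is chosen at level $n$, we define $\gamma'_{t,y}$ and $M'(t,y)$ in the same way from $w'$, $\delta_u$ and $\rho'_y$. Integrating the differential equation for $w$ against $\rho_y$ gives
\begin{equation}\label{mass}
M(t,y)=\rho_y(t_n<t)-\int_0^t\!\!\int_Uc(\tau,y,a)\,\gamma_{\tau,y}(da)\,d\tau .
\end{equation}
The same identity holds for the primed objects, with the same first term. We will choose $u$ so that, for all $t$,
\begin{equation}\label{match}
M'=M,\qquad\int\lambda\,d\gamma'_{t,y}=\int\lambda\,d\gamma_{t,y},\qquad\int f\,d\gamma'_{t,y}\le\int f\,d\gamma_{t,y}.
\end{equation}

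Suppose first that $y\in G$. Fix a Borel injection $R:\Hh\to[0,1]$, and let $\nu_y$ be the image of $\rho'_y$ under $\eta\mapsto(t_n,R(\eta))$. Its second marginal has no atoms, and \eqref{mass} is \eqref{balance}. Let $u_y$ be given by Lemma \ref{holding}, and set $u(t,\eta):=u_{Y(\eta)}(t,R(\eta))$. Then $\gamma'_{t,y}=\gamma_{t,y}$, so \eqref{match} holds.

Suppose next that $y\notin G$. If $M(t,y)>0$, there is a history with $Y(\eta)=y$ and $t_n<t$, so Roxin's condition is available. Choose $a^*(t,y)$ by \eqref{bary} for the measure $\gamma_{t,y}/M(t,y)$. If $M(t,y)=0$, let $a^*(t,y)$ be a fixed action. Set $u(t,\eta):=a^*(t,Y(\eta))$. By \eqref{mass}, both $M(\cdot,y)$ and $M'(\cdot,y)$ solve
$$
F(t)=\rho_y(t_n<t)-\int_0^tc(\tau,y,a^*(\tau,y))F(\tau)\,d\tau .
$$
They are therefore equal, and \eqref{match} follows from \eqref{bary}.

By \eqref{density}, the image of $\rho_{n+1}$ under $\eta\mapsto(Y(\eta^n),t_{n+1},i_{n+1})$ is
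$$
\kappa(dy)\,dt\int_U\lambda_j(t,y,a)\,\gamma_{t,y}(da),\qquad j\in I .
$$
The same formula holds for the primed objects. Thus \eqref{match} and \eqref{recursive} give \eqref{induction} at level $n+1$. This completes the construction of $u$.

On the event $\{X_t\in\Hh_n\}$, the law of $Y(X_t)$ is $M(t,y)\kappa(dy)$ under both sets of intensities. Neither process explodes, so summing over $n$ shows that $\lb^{u,\mu}$ produces the marginals $\mu$. By uniqueness of the fixed point, $\mu^u=\mu$. The terminal costs therefore agree. Integrating the last relation in \eqref{match} against $\kappa(dy)\,dt$ and summing over $n$ gives $J(u)\le J(\pi)$. The final claim follows from Proposition \ref{compact}.
\end{proof}

\subsection{Non-existence of an optimal control}
We now show that convexity cannot be dropped at level $k$ if the first $k$ jump times can be recovered from what the data see afterwards.

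Let $Z$ be a memory, $\ii$ an itinerary of length $k\ge0$, and $r\ge1$. Assume that $r=1$, or that $Z(t,\eta)$ does not depend on the itinerary of $\eta$. For $\bt\in\Delta_{k+r}$, let $\eta$ be a history with jump times $\bt$ whose itinerary begins with $\ii$, and put
$$
\Theta_q(\bt):=\big(t_{k+q},\,Z(t_{k+q},\eta^{k+q-1})\big),\qquad\Theta:=(\Theta_1,\dots,\Theta_r).
$$
By our assumption, this does not depend on the choice of $\eta$.

\begin{proposition}\label{obstruction}
Let $G_0\subset\Zs$ be Borel. Suppose that $\Theta$ is injective on a Borel set $B\subset\Delta_{k+r}$ of positive Lebesgue measure, and that $\Theta_1(B)\subset[0,T]\times G_0$. Then there is a problem with memory $Z$ such that:
\begin{itemize}
\item[(i)] $U=\{-1,1\}$, $f=0$, and $h$ is a convex quadratic function of $\mu$;
\item[(ii)] $\|\lambda\|$ is bounded, $\lambda$ does not depend on $\mu$, and $\lambda$ depends on the action only when the itinerary is $\ii$ and $z\in G_0$;
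\item[(iii)] $\inf_{\U}J=0$, and $J(u)>0$ for every $u\in\U$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The jump times.} Let $L:=k+r$. Given bounded non-negative functions $b_1,\dots,b_L$ on $[0,T]$, let $\rho$ be the measure on $\Delta_L$ with density
$$
\prod_{q=1}^Lb_q(t_q)\exp\Big(-\int_{t_{q-1}}^{t_q}b_q(s)\,ds\Big).
$$
Take a cube $W_1\times\dots\times W_L\subset\Delta_L$ of side $\delta$, centered at a density point of $B$, and let $b_q=\one_{W_q}$. Then $\rho$ is carried by the cube, where its density lies between $e^{-L\delta}$ and $1$. For small $\delta$ we obtain
\begin{equation}\label{half}
\rho(B)>\rho(\Delta_L\setminus B).
\end{equation}
This inequality is stable under bounded approximation of the $b_q$ in $L^1$. We may therefore take the $b_q$ smooth and strictly positive.

\emph{The intensities.} Choose $l_0$ such that $4^{l_0}$ exceeds every state in $\ii$. Let $\omega_l$, $l\ge l_0$, be proportional to $2^{-5l}$ with sum one. Let $\chi_l:[0,T]\times\Zs\to[-1,1]$, $l\ge l_0$, be continuous functions whose integrals determine finite signed measures. For instance, embed $[0,T]\times\Zs$ in the Hilbert cube and take the monomials.

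The first $k$ jumps follow $\ii$, at rates $b_1(t),\dots,b_k(t)$. For $1\le q\le r$, jump number $k+q$ draws a mark $(l,s)$, with $l\ge l_0$ and $s\in\{0,1\}$. It leads from the current state $i$ to $2^{2l+s}(2i+1)$, at rate
$$
\tfrac12\,b_{k+q}(t)\,\omega_l\Big(1+\tfrac12(-1)^s\alpha_q\,\chi_l(t,z)\Big),
$$
where $\alpha_1:=a\one_{G_0}(z)$ and $\alpha_q:=1$ for $q>1$. All other intensities vanish. Since $\sum_l4^l\omega_l<\infty$, (A2) holds, and (ii) is clear. The total rate of the $q$-th jump is $b_q(t)$. Hence the law of the jump times, on the event that all $L$ jumps occur, is $\rho$ under every control.

\emph{The cost.} The integer $2^{2l+s}(2i+1)$ determines $(i,l,s)$, and it exceeds $i$ and all states in $\ii$. So a state reached after $L$ jumps cannot be reached after fewer, and it determines the marks $\bl=(l_1,\dots,l_r)$ and $(s_1,\dots,s_r)$. Let $\beta_{\bl}$ equal $(-1)^{s_1+\dots+s_r}$ at the final states with first marks $\bl$, and zero elsewhere. Put
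$$
h(\mu):=\sum_{\bl}\langle\beta_{\bl},\mu\rangle^2 .
$$
The $\beta_{\bl}$ have disjoint supports. Thus $0\le h\le1$ and $|h(\mu)-h(\nu)|\le2\|\mu-\nu\|$.

For $u\in\U$, put
$$
\alpha^u(\bt):=u(t_{k+1},\eta^k)\,\one_{G_0}(Z(t_{k+1},\eta^k)).
$$
Then $|\alpha^u|\le1$, with equality on $B$. Summing \eqref{density} over $s_1,\dots,s_r$ gives
\begin{equation}\label{moments}
\langle\beta_{\bl},\mu^u_T\rangle=2^{-r}\omega_{l_1}\cdots\omega_{l_r}\int_{\Delta_L}\alpha^u\prod_{q=1}^r\chi_{l_q}(\Theta_q)\,d\rho .
\end{equation}
The controls $u_N(t):=(-1)^{\lfloor Nt\rfloor}$ tend to zero weak-star in $L^\infty[0,T]$. As $\rho$ is absolutely continuous, each integral in \eqref{moments} tends to zero along this sequence. By dominated convergence, $J(u_N)\to0$.

Suppose that $J(u)=0$. Then all the integrals in \eqref{moments} vanish. Using the defining property of the $\chi_l$ in one variable at a time, we find that the image measure $\Theta_*(\alpha^u\rho)$ is zero. But $\Theta$ is injective on $B$, so by (T2) it preserves the total variation of measures carried by $B$. By \eqref{half},
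$$
\|\Theta_*(\alpha^u\rho)\|\ge\rho(B)-\rho(\Delta_L\setminus B)>0 .
$$
This contradiction proves (iii).
\end{proof}

In this problem Roxin's condition holds wherever $\lambda$ does not depend on the action. If the states in $\ii$ are distinct, the intensities depend on the itinerary only through the current state. They are then bounded above and below by positive multiples of the entries of one fixed $Q$-matrix, and the Girsanov densities with respect to that chain are uniformly bounded.

\subsection{The exact thresholds}

\begin{theorem}[Criterion for records]\label{criterion}
Let $\zeta$ be a record and $G$ a Borel set of pairs $(\ii,z)$. The set $\{\eta:Y(\eta)\notin G\}$ is sufficient for $\zeta$ if and only if $G$ is forgetful.
\end{theorem}

\begin{proof}
If $G$ is forgetful, apply Proposition \ref{purify}. Suppose it is not. Since there are countably many itineraries, there are an itinerary $\ii$, of some length $k$, and a Borel set $B_0\subset\Delta_k$ of positive measure such that $\zeta(\ii,\cdot)$ maps $B_0$ injectively into $G_0:=\{z:(\ii,z)\in G\}$. Apply Proposition \ref{obstruction} with $r=1$ and
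$$
B=\{\bt\in\Delta_{k+1}:(t_1,\dots,t_k)\in B_0\}.
$$
The resulting problem satisfies Roxin's condition whenever $Y(\eta)\notin G$, and it has no optimal control.
\end{proof}

\begin{corollary}\label{analytic}
Let $\zeta$ be a record with values in $\R^d$, $d\ge0$, which is real-analytic in $\bt$ for each itinerary. Then the set of levels $\{0,\dots,d\}$ is sufficient.
\end{corollary}

\begin{proof}
Fix an itinerary of length $n>d$. We must show that a Borel set $B\subset\Delta_n$ on which $\zeta$ is injective is null. Let $d'\le d$ be the maximal rank of the derivative of $\zeta$ on $\Delta_n$. A non-zero analytic function on the connected open set $\Delta_n$ vanishes only on a null set. Hence the rank equals $d'$ on an open set of full measure.

By the constant rank theorem, this open set is covered by countably many charts in which $\zeta$ depends only on the first $d'<n$ coordinates. In such a chart, $B$ meets each line parallel to the last axis in at most one point. So $B$ is null by Fubini's theorem.
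\end{proof}

We turn to memories of Hawkes type. Let $\phi$ be real-analytic on an open interval containing $[0,T]$, and put
$$
Z^\phi(t,\eta):=\sum_{q=1}^n\phi(t-t_q),\qquad d(\phi):=\dim\operatorname{span}\{\phi',\phi'',\dots\}\in\{0,1,\dots,\infty\}.
$$
Since $|Z^\phi|\le|\ii|\sup_{[0,T]}|\phi|$, intensities that grow linearly in $Z^\phi$ are covered by (A2), after a truncation in $z$ that does not affect the process.

\begin{theorem}[Threshold for Hawkes memories]\label{hawkes}
A set $\K$ of levels is sufficient for $Z^\phi$ if and only if it contains every integer $k$ with $0\le k\le d(\phi)$.
\end{theorem}

\begin{proof}
Write $d=d(\phi)$, and suppose that $\K$ contains all these integers. If $d=\infty$, apply Theorem \ref{everywhere}.

If $d<\infty$, let $e=(e_1,\dots,e_d)^\top$ be a basis of the span of $\phi',\phi'',\dots$. This span is invariant under differentiation, so $e'=Ae$ and $\phi'=c^\top e$ for a constant matrix $A$ and a constant vector $c$. For $0\le s\le t\le T$ we get $\phi'(t-s)=c^\top\exp(-sA)e(t)$, and hence
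$$
\phi(t-s)=\phi(t)-\psi(s)^\top e(t),\qquad\psi(s):=\int_0^s\exp(-\tau A^\top)c\,d\tau .
$$
Therefore
$$
Z^\phi(t,\eta)=n\phi(t)-\zeta(\eta)^\top e(t),\qquad\zeta(\eta):=\sum_{q=1}^n\psi(t_q)\in\R^d .
$$
After this substitution, a problem with memory $Z^\phi$ is a problem with the analytic record $\zeta$. Corollary \ref{analytic} shows that $\K$ is sufficient.

Conversely, let $k\le d$ be an integer with $k\notin\K$. We apply Proposition \ref{obstruction} with $\ii=(i_0,i_0+1,\dots,i_0+k)$ and $G_0=\R$. It gives a problem without an optimal control in which Roxin's condition fails only at level $k$, provided that $\Theta$ is injective on a set of positive measure. For $k=0$ we take $r=1$, and $\Theta$ is injective because $t_1$ is one of its coordinates.

For $k\ge1$ we take $r=k$ and write $s_q:=t_{k+q}$. Then
$$
\Theta_q=\Big(s_q,\ \sum_{j=1}^k\phi(s_q-t_j)+\sum_{j<q}\phi(s_q-s_j)\Big),\qquad1\le q\le k.
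$$
Up to sign, the Jacobian of $\Theta:\Delta_{2k}\to\R^{2k}$ is
\begin{equation}\label{jacobian}
\det\big[\phi'(s_q-t_j)\big]_{q,j=1}^k .
\end{equation}
Let $\mathcal E$ be the span of the functions $s\mapsto\phi'(s-t)$ on $(T/2,T)$, for $t\in(0,T/2)$. We claim that $\dim\mathcal E\ge k$. If $\mathcal E$ has finite dimension, it is closed under pointwise limits. It then contains all derivatives in $t$ at $t=T/4$, that is, the functions $\phi^{(j)}(\cdot-T/4)$ with $j\ge1$. By analyticity these span a space of dimension $d\ge k$. This proves the claim.

Choose $t_1<\dots<t_k$ in $(0,T/2)$ such that the functions $\phi'(\cdot-t_j)$ are linearly independent on $(T/2,T)$. Then there are $s_1<\dots<s_k$ in $(T/2,T)$ at which \eqref{jacobian} is non-zero. By the inverse function theorem, $\Theta$ is injective on an open neighborhood of this point of $\Delta_{2k}$.
\end{proof}

\begin{example}
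For $\phi=0$ we have $d(\phi)=0$. Thus a problem with Markovian data satisfying (A1)--(A3) has an optimal control as soon as Roxin's condition holds at the starting state. The kernels $e^{-t}$, $e^{-t}\cos t$ and $t^je^{-t}$ have $d(\phi)=1$, $2$ and $j+1$, respectively. Their finite-dimensional representation is classical; see \cite{DL} for the last one. The kernel $(1+t)^{-\beta}$ with $\beta>0$ has $d(\phi)=\infty$.

For semi-Markov data, the record is $\zeta=t_n$. By Theorem \ref{criterion}, a set of levels is sufficient exactly when it contains $0$ and $1$.
\end{example}

In Corollary \ref{analytic}, analyticity cannot be replaced by smoothness. The construction below uses a lacunary series, in the manner of von Neumann's independent sets \cite{vN}.

\begin{proposition}\label{smooth}
There is a real function $\psi\in C^\infty[0,T]$ such that, for every $n$, the record $\zeta(\eta)=\sum_q\psi(t_q)$ is injective on a subset of $\Delta_n$ of positive measure. For this record, a sufficient set of levels must contain every level.
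\end{proposition}

\begin{proof}
Let $\mathcal C\subset(0,T)$ be a compact nowhere dense set of positive measure. List its relatively clopen subsets as $\mathcal C_1,\mathcal C_2,\dots$, each one infinitely often. Let $\psi_l$ be a smooth function which agrees with $\one_{\mathcal C_l}$ on $\mathcal C$. Choose increasing integers $N_l$ such that $N_{l+1}-N_l\to\infty$ and $2^{-N_l}\|\psi_l\|_{C^l}\le2^{-l}$. Then $\psi:=\sum_l2^{-N_l}\psi_l$ is smooth.

Suppose that $\psi$ has the same sum over two different $n$-point subsets $F,F'$ of $\mathcal C$. Then
$$
\sum_l2^{-N_l}a_l=0,\qquad a_l:=\#(F\cap\mathcal C_l)-\#(F'\cap\mathcal C_l).
$$
We have $|a_l|\le n$. Moreover, $a_l\ne0$ infinitely often, since some clopen set contains a point of $F\setminus F'$ and no other point of $F\cup F'$.

The $l$-th partial sum of the series is an integer multiple of $2^{-N_l}$. For large $l$, the remaining tail is smaller than $2^{-N_l}$ in absolute value. So all partial sums of large index vanish, and $a_l=0$ for large $l$. This is a contradiction. Thus $\zeta$ is injective on $\mathcal C^n\cap\Delta_n$, and Theorem \ref{criterion} gives the last claim.
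\end{proof}

\begin{remark}[Finite state spaces]\label{finite}
The existence results apply to finite state spaces, but Proposition \ref{obstruction} uses infinitely many marks. With a running cost, finitely many states are enough in the following case. Let $\zeta$ be a record which does not depend on the itinerary and is injective on a set $B\subset\Delta_{k+1}$ of positive measure.

Use the rates $b_q=\one_{W_q}$, $q\le k+1$, which give \eqref{half}, and choose $T'<T$ to the right of all the $W_q$. Let jump $k+1$ draw a sign with mean $a/2$, where $a=\pm1$. Split $(T',T)$ into infinitely many intervals $A_l$, and take functions $\chi_l:\Zs\to[-1,1]$ that determine signed measures. During $(T',T)$, let a last jump occur at rate one. If it occurs in $A_l$, it draws a second sign with mean $\chi_l(\zeta)/2$. Let the state retain the signs, let $\beta$ be their product at the final states and zero elsewhere, and take $f=\langle\beta,\mu\rangle^2$ and $h=0$. For almost every $t\in A_l$,
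$$
\frac{d}{dt}\langle\beta,\mu_t^u\rangle=\frac14e^{-(t-T')}\int_{\Delta_{k+1}}u(t_{k+1},\eta^k)\,\chi_l(\zeta)\,d\rho .
$$
The argument following \eqref{moments} shows that the infimum is zero and is not attained. Roxin's condition fails only at level $k$.

Hence the conclusion of Proposition \ref{smooth} remains true within the class of finite-state problems. Likewise, the power sums $\zeta=(\sum_qt_q^j)_{1\le j\le d}$ are injective on $\Delta_n$ for $n\le d$, so within that class the levels $0,\dots,d-1$ cannot be omitted from Corollary \ref{analytic}. We do not know whether level $d\ge1$ is needed there, nor the exact finite-state analogue of Theorem \ref{hawkes}.
\end{remark}

\section{The two-player zero-sum game}

We now let the intensities depend on two actions $a\in U$ and $b\in V$. As in \cite{CDT}, the players choose Borel maps $u:\D\to U$ and $v:\D\to V$. The first player minimizes the payoff $J(u,v)$ and the second maximizes it. Proposition \ref{purify} relies on knowing the law of the jump times, and an opponent can change that law. As a result, convexity cannot be dropped at any level, even for Markovian data on a finite state space.

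Fix $k\ge0$. Let the states be $0,\dots,k+2$, with $i_0=0$, and let $U=\{-1,1\}$ and $V=[-1,1]$. The non-zero transition rates are
$$
\lambda_{q,q+1}=1\quad(q<k),\qquad\lambda_{k,k+1}=3+b+a,\qquad\lambda_{k,k+2}=3+b-a .
$$
The payoff is
$$
J(u,v):=D(u,v)^2,\qquad D(u,v):=\mu^{u,v}_T(k+1)-\mu^{u,v}_T(k+2).
$$
Convexity fails only for the first player, and only at level $k$.

\begin{theorem}\label{game}
For every $k\ge0$, this game satisfies Isaacs' condition in the sense of \cite[Definition 5.1]{CDT} and has value zero, but it has no saddle-point. If $U$ is replaced by $[-1,1]$, it has a saddle-point.
\end{theorem}

\begin{proof}
The measure $\rho_k$ is non-zero and does not depend on the controls. By \eqref{density},
\begin{equation}\label{difference}
D(u,v)=2\int\!\!\int_{t_k}^Tu(t,\eta)\exp\Big(-\int_{t_k}^t(6+2v(s,\eta))\,ds\Big)dt\,\rho_k(d\eta).
\end{equation}
Let $u_N(t)=(-1)^{\lfloor Nt\rfloor}$. Its integral over any interval is at most $1/N$ in absolute value, and the exponential in \eqref{difference} decreases from $1$. By the second mean value theorem, $|D(u_N,v)|\le2/N$ for every $v$. Since $J\ge0$,
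$$
\inf_u\sup_vJ(u,v)=\sup_v\inf_uJ(u,v)=0 .
$$
This equality is the terminal part of Isaacs' condition. The Hamiltonian part holds because the Hamiltonian does not involve the law and is the sum of a function of $a$ and a function of $b$.

Suppose that $(\widehat u,\widehat v)$ is a saddle-point. Then $D(\widehat u,v)=0$ for every $v$. For $\eta\in\Hh_k$ and $t_k<s\le T$, put
$$
F(s,\eta):=\int_s^T\widehat u(t,\eta)\,e^{-6(t-t_k)}\,dt .
$$
Take $v=\varepsilon\operatorname{sign}F$ at level $k$, and differentiate \eqref{difference} at $\varepsilon=0$. This gives
$$
\int\!\!\int_{t_k}^T|F(s,\eta)|\,ds\,\rho_k(d\eta)=0 .
$$
So $F(\cdot,\eta)$ vanishes identically for $\rho_k$-almost every $\eta$. This is impossible, because $|\partial_sF|=e^{-6(s-t_k)}$ almost everywhere.

If $U=[-1,1]$, then $D(0,v)=0$ for all $v$, and $(0,0)$ is a saddle-point.
\end{proof}

\section{Appendix}

\subsection*{Proof of Proposition \ref{compact}}
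Let $\mu^N$, $\lb^N$, $g^N$ and $p^N$ correspond to the relaxed control $\pi^N$. By Lemma \ref{basic}, the flows $\mu^N$ are uniformly Lipschitz and take values in the compact set $\{\nu\in\Pp(I):\sum_jj\nu(j)\le C_0\}$. Along a subsequence they converge uniformly to a flow $\mu$.

Let $\Hh^K:=\{\eta:|\ii|\le K\}$. This set involves finitely many itineraries, so it has finite $m$-measure. By \eqref{density} and (A2), $g^N$ and $p^N$ are bounded on it, uniformly in $N$. By Lemma \ref{basic},
\begin{equation}\label{tail}
\int_{\Hh\setminus\Hh^K}p^N(t,\eta)\,m(d\eta)\le C_0/K .
\end{equation}
We call a test function \emph{local} if it is bounded, Borel, and vanishes for $\eta$ outside some $\Hh^K$.

Apply (T4) to the kernels $p^N\pi^N$ on each $\Hh^K$, and pass to a diagonal subsequence. We obtain a relaxed control $\pi$ and a non-negative function $\widetilde p$ on $\D$, bounded on each $\Hh^K$, such that
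\begin{equation}\label{young}
\int_{\D}\int_U\psi\,d\pi^N\,p^N\,dt\,dm\longrightarrow\int_{\D}\int_U\psi\,d\pi\,\widetilde p\,dt\,dm
\end{equation}
for every local $\psi(t,\eta,a)$ that is continuous in $a$.

Put $\lb:=\lb^{\pi,\mu}$, and let $g,w,p$ be given by \eqref{density} for these intensities. By \eqref{young} and (A1)--(A3), against local test functions on $\D$ we have
$$
p^N\to\widetilde p,\qquad p^N\lb^N_j\to\widetilde p\,\lb_j,\qquad p^N\|\lb^N\|\to\widetilde p\,\|\lb\| .
$$
Under the map $\eta\mapsto(t_n,\eta^{n-1},i_n)$, the measure $m$ becomes the product of $dt\,dm$ and counting measure. Hence $g^N\to\widetilde g$ against local test functions on $\Hh$, where $\widetilde g:=1$ on $\Hh_0$ and
$$
\widetilde g(\eta):=\widetilde p(t_n,\eta^{n-1})\,\lb_{i_n}(t_n,\eta^{n-1}),\qquad n\ge1.
$$
On $\D$ we have
$$
p^N(t,\eta)=g^N(\eta)-\int_{t_n}^tp^N(s,\eta)\|\lb^N(s,\eta)\|\,ds .
$$
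So, for each fixed $t$, the functions $p^N(t,\cdot)$ converge against local test functions to
$$
\widehat p(t,\eta):=\one_{\{t_n<t\}}\Big(\widetilde g(\eta)-\int_{t_n}^t\widetilde p(s,\eta)\|\lb(s,\eta)\|\,ds\Big).
$$
Integrating in $t$ and using dominated convergence shows that $\widehat p=\widetilde p$ almost everywhere on $\D$. For $m$-almost every $\eta$, the last display is therefore a linear equation for $\widehat p(\cdot,\eta)$, with solution $\widetilde g(\eta)w(\cdot,\eta)$. By induction on the level, $\widetilde g=g$ almost everywhere. Consequently $\widehat p(t,\cdot)=p(t,\cdot)$ almost everywhere, for every $t$.

The bound \eqref{tail} also holds for $p$. Hence $p^N(t,\cdot)\to p(t,\cdot)$ weakly in $L^1(m)$ for every $t>0$. Testing against the indicator of $\{i_n=j\}$ shows that $\mu$ is the flow of marginals produced by $\lb^{\pi,\mu}$. Thus $\mu=\mu^\pi$ and $p=p^\pi$.

Finally, the running costs converge by \eqref{young}, \eqref{tail}, (A1) and (A3). The terminal costs converge because $\mu_T^N\to\mu_T$. Therefore $J(\pi^N)\to J(\pi)$. \qed

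\end{document}
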